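# Relative Approximations of the Shapley Value of Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction can have exponentially many abductive explanations, and several power indices have been proposed to summarize them as feature importance scores. We ask which of these scores can be approximated with small *relative* error. Suppose that we are given the explanations containing a feature, either the abductive or the contrastive ones, and that they have size at most $d$. For every $b>e^{1/e}\approx1.445$, we estimate the feature's Shapley value with relative error $\varepsilon$ using $b^d(\log n/\varepsilon)^{O(1)}$ sufficiency queries per explanation, up to a logarithmic factor, where $n$ is the number of features. The base $e^{1/e}$ is optimal in this query model. The previous guarantee, from permutation sampling, was $n^{O(d)}/\varepsilon^2$ samples.

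Consequently, this Shapley value has a fully polynomial randomized approximation scheme (FPRAS) on decision trees of logarithmic depth. On the same trees, the Holler-Packel, Deegan-Packel and Responsibility indices have no FPRAS unless NP = RP. Exponential dependence on the depth is necessary under randomized Gap-ETH. For trees of arbitrary depth, we give an FPRAS for a local variant of the Shapley value that satisfies Minimal Monotonicity, Symmetry and Null Feature.

## 1 Introduction

An abductive explanation is a minimal set of features whose values force a model's prediction (Ignatiev et al., 2019). One prediction may have many such explanations. Biradar et al. (2023) therefore aggregate them into feature importance scores, and characterize three aggregators axiomatically. Unlike SHAP, these never give weight to a feature that occurs in no explanation (Huang and Marques-Silva, 2023).

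That work leaves two difficulties. First, its scores are computed by listing all abductive explanations, which can take exponential time even for a decision tree. Second, it sets the Shapley value aside, because the Shapley formula refers to sets that are not explanations.

Létoffé et al. (2024) later adopted the Shapley value of the game in which a set of features wins if it forces the prediction. Computing this value exactly is #P-hard on decision trees (Huang and van Bremen, 2026). It can be estimated by sampling orderings of the features, but only with additive error. Features whose scores lie below that error cannot be reliably ranked.

**Example 1.1.** A lender uses eight yes/no answers to send each application to one of 256 desks. Each desk checks its own risk flag and rejects if the flag is raised. An applicant with a guarantor skips the desks, and is rejected only if all eight answers are yes. This model is a decision tree of depth 10.

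Consider an accepted applicant with no guarantor, no yes answers and no raised flags. The feature Guarantor belongs to an abductive explanation, and its Shapley value is
$$\int_0^1p^8(1-p)^{256}\,dp<10^{-17}.$$
Sampling orderings will report zero, as it does for an irrelevant feature. With $\ell$ questions, the tree has $s=\Theta(2^\ell)$ leaves and depth $\ell+2$, and this method needs $s^{\Omega(\log s)}$ samples to report anything else.

We show that small scores are not themselves an obstacle. Once the explanations containing a feature are known, the cost of a relative approximation is governed by their number and size.

### 1.1 Our Contributions

**Algorithmic:** Given the abductive or contrastive explanations containing a feature, all of size at most $d$, we approximate its Shapley value with about $1.445^d$ sufficiency queries per explanation (Theorem 3.3). The number of queries per explanation depends only polylogarithmically on the number of features. This gives an FPRAS on decision trees of logarithmic depth, without listing any abductive explanations (Corollary 3.4).

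**Lower bounds:** In this query model, $e^{d/e}/9$ queries can be necessary even when the feature belongs to just one explanation (Theorem 3.6). On trees, no factor-2 approximation runs in time $2^{o(\text{depth})}$ times a polynomial, assuming randomized Gap-ETH (Theorem 3.7). The three indices of Biradar et al. are NP-hard to approximate already at logarithmic depth (Theorem 3.8).

**Conceptual:** We introduce the local Shapley index. It satisfies Minimal Monotonicity strictly, lies between the Responsibility and Deegan-Packel indices, and has an FPRAS on all decision trees (Theorem 3.5). Approximation is unavoidable here unless P = NP, since every strictly monotone aggregator is NP-hard to compute exactly on trees (Theorem 3.8).

### 1.2 Related Work

The closest work is that of Huang and van Bremen (2026), who study the same Shapley value on trees. They prove #P-hardness and compute it by model counting. Marques-Silva et al. (2025) estimate it by sampling, and Huang et al. (2025) obtain tractable scores by changing the game. Yu et al. (2023) approximate normalized Holler-Packel and Deegan-Packel indices by partial enumeration.

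Additive approximation of power indices is well understood (Bachrach et al., 2010). Relative approximation is known for special classes, such as supermodular games (Liben-Nowell et al., 2012). For games with small minimal winning sets, the best earlier guarantee we know is the gap argument of Livshits et al. (2021). A nonzero value is at least $n^{-O(d)}$, so $n^{O(d)}/\varepsilon^2$ samples suffice. This is polynomial only for constant $d$.

Our proofs build on several known ideas. We decompose the integral formula of Owen (1972) by the first explanation present, as Karp and Luby (1983) do for DNF formulas. Proposition 3.2 uses a classical moment inequality from reliability theory (Barlow and Proschan, 1975). The optimal algorithm uses splitting (Kahn and Harris, 1951). Its analysis rests on a Boolean analogue of the hypercontractive inequality for decreasing Poisson functionals, due to Nourdin, Peccati and Yang (2020), who credit an earlier version to Bachmann. The local Shapley index is related to the Fussell-Vesely importance of a component (Fussell, 1975). The hardness of approximately counting maximal independent sets, which underlies Theorem 3.8(a), is known (Goldberg et al., 2016).

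## 2 Preliminaries

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the features of a nonconstant classifier $f$ on a product domain. Fix a point of interest $\vec x$. A set $S\subseteq N$ is *sufficient* if $\vec y_S=\vec x_S$ implies $f(\vec y)=f(\vec x)$. A *sufficiency query* asks whether a given set is sufficient.

An *abductive explanation* is a minimal sufficient set. A *contrastive explanation* is a minimal set whose complement is not sufficient. A set is sufficient exactly when it meets every contrastive explanation (Ignatiev et al., 2020). We write $\mathcal M_i$ and $\mathcal C_i$ for the abductive and contrastive explanations containing $i$.

An *aggregator* assigns feature scores as a function of the abductive explanations. The Holler-Packel, Deegan-Packel and Responsibility indices are
$$\eta_i=|\mathcal M_i|,\qquad \phi_i=\sum_{S\in\mathcal M_i}\frac1{|S|},\qquad \rho_i=\max_{S\in\mathcal M_i}\frac1{|S|},$$
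where an empty maximum is zero. We use four axioms of Biradar et al.

- **Minimal Monotonicity:** The score of $i$ is a function of $\mathcal M_i$ that is nondecreasing under inclusion. We call the aggregator *strictly monotone* if proper inclusion gives strict inequality.
- **Symmetry:** Permuting the features permutes their scores.
- **Null Feature:** If $\mathcal M_i=\emptyset$, the score of $i$ is 0.
- **Unit Efficiency:** If $\mathcal M_i=\{\{i\}\}$, the score of $i$ is 1.

Our decision trees are binary, test one feature at each node, and have no unreachable leaves. We write $s$ for the number of leaves. The *disagreement set* of a leaf consists of the features on which $\vec x$ violates the path to that leaf. A set is sufficient exactly when it meets the disagreement set of every leaf whose label differs from $f(\vec x)$. Hence a tree of depth $d$ has at most $s$ contrastive explanations, each of size at most $d$, and they can be listed in polynomial time (Huang et al., 2021).

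An estimate $\hat z$ of $z$ has *relative error* $\varepsilon$ if $|\hat z-z|\le\varepsilon z$. An *FPRAS* achieves this with probability at least $1-\zeta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$. Throughout, $0<\varepsilon,\zeta<1/2$.

### 2.1 The Sufficiency Game

Set $v(S)=1$ if $S$ is sufficient, and $v(S)=0$ otherwise. The dual game is $v^*(S)=1-v(N\setminus S)$. The minimal winning sets of $v$ and $v^*$ are the abductive and contrastive explanations, respectively.

The *Shapley value* $\mathrm{Sh}_i$ is the probability that $i$ turns its set of predecessors from losing to winning in a uniformly random ordering. Reversing the ordering shows that $v$ and $v^*$ have the same Shapley value. Generate the ordering by independent uniform arrival times and condition on the time of $i$. For either $w\in\{v,v^*\}$, this gives Owen's formula
$$\mathrm{Sh}_i=\int_0^1\Pr\big[w(R_p)=0,\ w(R_p\cup\{i\})=1\big]\,dp.\tag{1}$$
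Here $R_p$ contains each member of $N\setminus\{i\}$ independently with probability $p$.

The abductive explanations determine $v$, so the Shapley value is an aggregator. However, $\mathcal M_i$ alone does not determine $\mathrm{Sh}_i$. Our main results measure how much more information is needed to approximate it.

## 3 A Framework for Approximate Aggregation

| Measure | Trees of depth $O(\log s)$ | All trees |
|---|---|---|
| Holler-Packel, Deegan-Packel, Responsibility | No FPRAS | No FPRAS |
| Shapley value | FPRAS | No FPRAS |
| Local Shapley index | FPRAS | FPRAS |

*Table 1: Our results for decision trees. Negative entries assume NP ≠ RP.*

Our algorithms all estimate moments of one kind of random variable. Let $D$ be a *down-set* on a finite set $G$, that is, a nonempty family of subsets of $G$ closed under taking subsets. Give each $a\in G$ an independent uniform arrival time $U_a\in(0,1)$, and put $X_p=\{a:U_a\le p\}$. The *exit time* of $D$ is
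$$\tau=\min\{p:X_p\notin D\},$$
with $\tau=1$ if $G\in D$. When $|G|\le n$, binary search finds $\tau$ with $O(\log n)$ membership tests.

**Lemma 3.1.** *Let $w\in\{v,v^*\}$, and let $S_1,\dots,S_k$ be its minimal winning sets containing $i$. Each family*
$$D_j=\big\{A\subseteq N\setminus S_j:\ w\big(A\cup(S_j\setminus\{i\})\big)=0,\ \ S_h\not\subseteq A\cup S_j\text{ for all }h<j\big\}$$
*is a down-set, and testing membership in it takes one sufficiency query. If $\tau_j$ is its exit time, then*
$$\mathrm{Sh}_i=\sum_{j=1}^k\frac{\mathbb E\big[\tau_j^{|S_j|}\big]}{|S_j|}.$$

All proofs are in Appendix A.

### 3.1 The Shapley Value

Lemma 3.1 replaces a rare event by an average of positive numbers. Averaging directly already gives a sample bound independent of $n$.

**Proposition 3.2.** *Suppose that $|S_j|\le d$ for all $j$. The average of $\lceil4\binom{2d}d/\varepsilon^2\rceil$ independent samples of $\sum_j\tau_j^{|S_j|}/|S_j|$ estimates $\mathrm{Sh}_i$ with relative error $\varepsilon$, with probability at least $3/4$.*

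To improve on $4^d$, we clone a simulation that has not yet exited whenever its time grows by a factor $2^{1/d}$. This attains the optimal base.

**Theorem 3.3.** *For every $b>e^{1/e}$ there are a constant $c$ and a randomized algorithm with the following guarantee. The algorithm receives a feature $i$ and the complete list of either $\mathcal M_i$ or $\mathcal C_i$, consisting of $k\ge1$ sets of size at most $d$. It makes*
$$O\!\left(k\,b^d\Big(\frac{\log n}{\varepsilon}\Big)^{c}\log\frac k\zeta\right)$$
*sufficiency queries, with polynomial work per query. With probability at least $1-\zeta$, it estimates $\mathrm{Sh}_i$ with relative error $\varepsilon$.*

If the list is empty, then $\mathrm{Sh}_i=0$. The theorem places no restriction on the model, or on the explanations that omit $i$.

**Corollary 3.4.** *Fix $b>e^{1/e}$. In each setting below, all Shapley values can be estimated with relative error $\varepsilon$, with probability at least $1-\zeta$, in time $b^d$ times a polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$:*

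1. *a decision tree whose contrastive explanations at $\vec x$ have size at most $d$, and in particular any tree of depth $d$;*
2. *a simple game given by a monotone DNF or CNF of width $d$.*

*This is an FPRAS whenever $d$ is logarithmic in the input size.*

### 3.2 The Local Shapley Index

The Shapley value violates Minimal Monotonicity. We can restore this axiom by evaluating each feature in its own game. Define the *local Shapley index* $\lambda_i$ as the Shapley value of $i$ in the game whose minimal winning sets are $\mathcal M_i$. By (1),
$$\lambda_i=\int_0^1\Pr\big[R_p\cup\{i\}\text{ contains a member of }\mathcal M_i\big]\,dp.\tag2$$

**Theorem 3.5.** *The local Shapley index is strictly monotone and satisfies Symmetry, Null Feature and Unit Efficiency. Moreover, $\rho_i\le\lambda_i\le\phi_i$. It has an FPRAS on decision trees of arbitrary depth.*

### 3.3 Impossibilities

We first show that the base in Theorem 3.3 cannot be lowered.

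**Theorem 3.6.** *Let $d\ge4$ and $n=d^4+d$. Suppose that a randomized algorithm is given $\mathcal M_i=\{S\}$ with $|S|=d$, and accesses the model only by sufficiency queries. If, on every such model, it approximates $\mathrm{Sh}_i$ within a factor 2 with probability at least $2/3$, then it makes at least $e^{d/e}/9$ queries in the worst case. The same holds with $\mathcal C_i$ in place of $\mathcal M_i$.*

Access to the whole tree does not remove the exponential dependence. We use two standard statements about the following gap problem. Given a 3-CNF with $m$ clauses, distinguish the case that it is satisfiable from the case that at most $(1-\kappa)m$ clauses can be satisfied together. The PCP theorem says that this is NP-hard for some $\kappa>0$ (Arora et al., 1998). *Randomized Gap-ETH* is the hypothesis that, for some $\kappa>0$, it requires randomized time $2^{\Omega(m)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

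**Theorem 3.7.** *Approximating $\mathrm{Sh}_i$ within a factor 2 is NP-hard on decision trees. Under randomized Gap-ETH, it cannot be done in randomized time $2^{o(d)}\mathrm{poly}(s,n)$ on trees of depth $d$.*

The three earlier indices are hard even on the shallow trees covered by Corollary 3.4.

**Theorem 3.8.** *The following tasks are NP-hard under Turing reductions, on Boolean decision trees of depth at most $2\log_2s+4$:*

*(a) approximating $\eta_i$ or $\phi_i$ within a factor 2;*

*(b) approximating $\rho_i$ with a sufficiently small constant relative error;*

*(c) computing exactly any fixed rational-valued, strictly monotone aggregator.*

## 4 Conclusion and Future Work

We determined the exponential rate, $e^{1/e}$, of the number of queries per explanation needed to pass from the explanations containing a feature to a relative approximation of its Shapley value. On trees of logarithmic depth, this separates the Shapley value from the Holler-Packel, Deegan-Packel and Responsibility indices, assuming NP ≠ RP.

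We prove that the base is optimal only in the query model, so an algorithm that inspects the tree might achieve a smaller one. The exponent $c$ in Theorem 3.3 grows as $b$ approaches $e^{1/e}$, and we have not evaluated the algorithms empirically. For large ensembles and neural networks, obtaining the required list of explanations remains a separate problem.

## A Missing Proofs from Section 3

For a down-set $D$ with exit time $\tau$, write $g(p)=\Pr[\tau>p]$. Then $g(p)=\Pr[X_p\in D]$ for $p<1$, and $g(p)=0$ for $p\ge1$. For every integer $d\ge1$,
$$\mathbb E[\tau^d]=d\int_0^1p^{d-1}g(p)\,dp.\tag3$$
We write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

### A.1 The Decomposition and the Direct Estimator

**Proof of Lemma 3.1.** Both conditions defining $D_j$ are preserved when $A$ shrinks. Both hold for $A=\emptyset$, because $S_j$ is minimal winning. Only the first condition needs a query.

Suppose that $w(R)=0$ and $w(R\cup\{i\})=1$. Every minimal winning subset of $R\cup\{i\}$ contains $i$, so there is a least $j$ with $S_j\subseteq R\cup\{i\}$. Then $R=A\cup(S_j\setminus\{i\})$ with $A\in D_j$. Conversely, every set of this form satisfies both equations and has least index $j$.

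The probability in (1) therefore equals $\sum_jp^{|S_j|-1}\Pr[X_p\in D_j]$. Integrate and apply (3). ∎

**Lemma A.1.** *Every exit time satisfies $\mathbb E[\tau^{2d}]\le\binom{2d}d\,\mathbb E[\tau^d]^2$.*

*Proof.* We first show that $g(p+q)\le g(p)g(q)$. We may assume $p+q<1$. The union of independent copies of $X_p$ and $X_q$ has the law of $X_{p+q-pq}$. If this union lies in $D$, so do both copies. Thus $g(p+q)\le g(p+q-pq)\le g(p)g(q)$.

By (3) and the beta integral,
$$\mathbb E[\tau^d]^2\ge d^2\iint_{p,q\ge0}(pq)^{d-1}g(p+q)\,dp\,dq=\frac{(d!)^2}{(2d-1)!}\int_0^1u^{2d-1}g(u)\,du=\frac{\mathbb E[\tau^{2d}]}{\binom{2d}d}.\qquad∎$$

**Proof of Proposition 3.2.** Let $Z=\sum_j\tau_j^{|S_j|}/|S_j|$. Its mean is $\mathrm{Sh}_i$. Lemma A.1 and the triangle inequality give $\|Z\|_2\le\binom{2d}d^{1/2}\mathrm{Sh}_i$. Apply Chebyshev's inequality to the average. ∎

### A.2 The Optimal Estimator

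The next lemma limits how much the state at an early time reveals about survival to a later time.

**Lemma A.2.** *Let $D$ be a down-set, $0<p\le q<1$, $\sigma=p/q$ and $\delta>0$. Put $V_{p,q}=\Pr[X_q\in D\mid X_p]$. Then*
$$\|V_{p,q}\|_{1+\delta}\le g(q)^{1/(1+\sigma\delta)}.$$

*Proof.* Set $t=1+1/\delta$ and $r=1+1/(\sigma\delta)$, so that $r\ge t$ and $\sigma(r-1)=t-1$. Given $X_q$, the set $X_p$ retains each of its elements independently with probability $\sigma$. Let $T$ be the corresponding averaging operator, so that $Th(X_q)=\mathbb E[h(X_p)\mid X_q]$. We claim that every nonnegative $h$ that is nonincreasing under inclusion satisfies
$$\|Th(X_q)\|_r\le\|h(X_p)\|_t.\tag4$$

Suppose first that $G=\{a\}$. Unless $h=0$, we can scale so that $h(\emptyset)=1$ and $h(G)=1-u$, with $0\le u\le1$. Then $Th(\emptyset)=1$ and $Th(G)=1-\sigma u$. The two sides of (4) are $(1-qrA)^{1/r}$ and $(1-qtB)^{1/t}$, where
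$$A=\int_0^u\sigma(1-\sigma z)^{r-1}dz,\qquad B=\int_0^u\sigma(1-z)^{t-1}dz.$$
Since $1-\sigma z\ge(1-z)^\sigma$, we have $A\ge B$. Bernoulli's inequality now gives
$$1-qrA\le1-qrB\le(1-qtB)^{r/t},$$
which is (4).

For larger $G$, use induction and factor $T=T_aT'$, where $T'$ acts on the coordinates other than $a$. Write $(y_a,y')$ for the coordinates of $X_p$ and $(z_a,z')$ for those of $X_q$. Averaging preserves monotonicity, so
$$\|T_aT'h\|_r\le\Big\|\,\|T'h\|_{L^t(y_a)}\Big\|_{L^r(z')}\le\Big\|\,\|T'h\|_{L^r(z')}\Big\|_{L^t(y_a)}\le\|h\|_t.$$
The three steps use the one-coordinate case, Minkowski's inequality with $r\ge t$, and the induction hypothesis. This proves (4).

As a function of $X_p=A$, the variable $V=V_{p,q}$ equals $\Pr[A\cup B\in D]$, where $B$ contains each element independently with probability $(q-p)/(1-p)$. It is therefore nonincreasing. Apply Hölder's inequality and then (4) with $h=V^\delta$:
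$$\mathbb E[V^{1+\delta}]=\mathbb E\big[Th(X_q)\,\mathbf 1_{X_q\in D}\big]\le\mathbb E[V^{1+\delta}]^{1/t}\,g(q)^{1-1/r}.$$
The result follows from $1-1/t=1/(1+\delta)$ and $1-1/r=1/(1+\sigma\delta)$. ∎

We also use the inequality of von Bahr and Esseen (1965). If $Z_1,\dots,Z_K$ are martingale differences and $1\le\gamma\le2$, then
$$\mathbb E\Big|\sum_jZ_j\Big|^\gamma\le2\sum_j\mathbb E|Z_j|^\gamma.\tag5$$

**The splitting procedure.** Fix a down-set on at most $n-1$ elements, and let $m=\mathbb E[\tau^d]$. Suppose that we know an integer $L\ge0$ with $m\le M:=2^{-L}$. For $0\le\ell\le L$, put $p_\ell=2^{(\ell-L)/d}$. Thus $p_\ell^d=2^\ell M$ and $p_L=1$.

Take a complete binary tree of depth $L$. The root draws independent uniform arrival times. A node at depth $\ell\ge1$ keeps those of its parent's times that are at most $p_{\ell-1}$. It redraws the others independently and uniformly from $(p_{\ell-1},1)$. The times at any single node are again independent and uniform on $(0,1)$.

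The procedure returns the average $Y$ of $\tau^d$ over the $2^L$ leaves. Hence $\mathbb EY=m$.

**Lemma A.3.** *If $m\le M$, then $Y$ can be computed by visiting at most $2L+1$ nodes in expectation, with $O(\log n)$ membership tests per node. For $0<\delta\le1$ and $\gamma=1+\delta$,*
$$\mathbb E|Y-m|^\gamma\le8(L+1)^3e^{d\delta\gamma/e}M^\gamma.$$

*Proof.* If $X_{p_\ell}\notin D$ at a node of depth $\ell$, all leaves below it have the same exit time. We find that time by binary search and do not visit the children. Markov's inequality gives
$$g(q)\le M/q^d.\tag6$$
So the expected number of nodes at depth $\ell<L$ whose children are visited is $2^\ell g(p_\ell)\le1$. This proves the first claim.

The *record* of a node $u$ at depth $\ell$ consists of the elements that have arrived by time $p_\ell$, together with their times. Let $W_u$ be the conditional expectation of $\tau^d$ given this record. At a leaf, $W_u=\tau^d$. Give a fictitious parent of the root the value $m$. Telescoping along the paths to the leaves yields
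$$Y-m=\sum_u2^{-\operatorname{depth}(u)}\big(W_u-W_{\operatorname{parent}(u)}\big).$$

When the records are revealed in breadth-first order, the summands are martingale differences. By Jensen's inequality, $\|W_u-W_{\operatorname{parent}(u)}\|_\gamma\le2\|W_u\|_\gamma$. Let $W_\ell$ have the common law of the values at depth $\ell$. Then (5) gives
$$\mathbb E|Y-m|^\gamma\le8\sum_{\ell=0}^L2^{-\ell\delta}\|W_\ell\|_\gamma^\gamma.\tag7$$

Fix $\ell$ and write $p=p_\ell$. We have
$$W_\ell=\min(\tau,p)^d+d\int_p^1q^{d}\,V_{p,q}\,\frac{dq}q.$$
The first term has $\gamma$-th moment at most $p^{d\delta}m\le2^{\ell\delta}M^\gamma$.

For the integrand, put $\sigma=p/q$ and note that $q^d/M=2^\ell\sigma^{-d}$. Lemma A.2 and (6) give
$$q^d\|V_{p,q}\|_\gamma\le M\big(2^\ell\sigma^{-d}\big)^{\sigma\delta/(1+\sigma\delta)}\le M\,2^{\ell\delta/\gamma}\,e^{d\delta\,\sigma\ln(1/\sigma)}\le M\,2^{\ell\delta/\gamma}e^{d\delta/e}.$$
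The last step uses $\sigma\ln(1/\sigma)\le1/e$, and is the source of the base $e^{1/e}$.

Since $d\ln(1/p)\le L$, Minkowski's inequality yields
$$\|W_\ell\|_\gamma\le(L+1)\,2^{\ell\delta/\gamma}e^{d\delta/e}M.$$
Substitute this in (7) and use $\gamma\le2$. ∎

**Proof of Theorem 3.3.** Choose $\delta\in(0,1]$ such that $\gamma=1+\delta$ satisfies $e^{\gamma/e}<b$. By Lemma 3.1, it suffices to estimate each of $k$ moments with relative error $\varepsilon$ and failure probability $\zeta/k$. Consider one moment. Our bound increases with its order, so we write it as $m=\mathbb E[\tau^d]$.

The exit time is at least the first arrival time, whose mean is at least $1/n$. (For an empty ground set, $\tau=1$.) Jensen's inequality gives $n^{-d}\le m\le1$.

*One stage.* Suppose that $m\le M=2^{-L}$. Let $\bar Y$ be the average of
$$K=\Big\lceil e^{d\gamma/e}\big(128(L+1)^3(8/\varepsilon)^2\big)^{1/\delta}\Big\rceil$$
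independent copies of $Y$. By (5), Lemma A.3 and Markov's inequality,
$$\Pr\big[|\bar Y-m|>\varepsilon M/8\big]\le\frac{16(L+1)^3e^{d\delta\gamma/e}}{K^\delta(\varepsilon/8)^\gamma}\le\frac18.$$
Abort this computation, returning 0, if it needs more than $8K(2L+1)$ node visits. This happens with probability at most $1/8$. Taking the median of $O(\log(kd\log n/\zeta))$ repetitions gives $\hat m$ with $|\hat m-m|\le\varepsilon M/8$, except with probability $\zeta/(k(d\log_2n+1))$.

*Finding the scale.* Run stages $L=0,1,\dots,\lfloor d\log_2n\rfloor$, and output $\hat m$ at the first stage where $\hat m\ge M/4$. If there is no such stage, output 0.

The condition $m\le M$ holds at $L=0$. Suppose that it holds at some stage and that this stage succeeds. If we stop, then $m\ge M/8$, so the error is at most $\varepsilon m$. Otherwise $m\le3M/8\le M/2$, so the condition holds at the next stage. Since $m\ge n^{-d}$, a run in which every stage succeeds stops within the allotted stages. A union bound gives failure probability at most $\zeta/k$.

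The number of queries for one moment is $e^{d\gamma/e}(d\log n/\varepsilon)^{O(1/\delta)}\log(k/\zeta)$, up to a constant depending on $\delta$. The factor polynomial in $d$ is absorbed into $b^d$.

Finally, the algorithm needs only finite precision. Every freshly drawn time has density at most $2d$, and the values $\tau^d$ are needed only to additive accuracy a small multiple of $\varepsilon n^{-d}$. Polynomially many bits therefore reproduce all comparisons, except with probability a small multiple of $\zeta$. These errors are absorbed by adjusting $\varepsilon$ and $\zeta$ by constant factors. ∎

**Proof of Corollary 3.4.** For a tree, the minimal disagreement sets give the lists $\mathcal C_i$. For a monotone DNF or CNF, the minimal terms or clauses are the minimal winning sets of the game or of its dual. In each case a query takes polynomial time. Apply Theorem 3.3 to every feature with failure probability $\zeta/n$. ∎

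### A.3 The Local Shapley Index

**Proof of Theorem 3.5.** Minimal Monotonicity, Symmetry, Null Feature and Unit Efficiency follow directly from (2).

For strictness, suppose that $\mathcal M_i\subsetneq\mathcal M_i'$, and take $S\in\mathcal M_i'\setminus\mathcal M_i$. No member of $\mathcal M_i'$ contains another, so $S$ contains no member of $\mathcal M_i$. The outcome $R_p=S\setminus\{i\}$ thus contributes to (2) for $\mathcal M_i'$ and not for $\mathcal M_i$.

For a single $S\in\mathcal M_i$, the probability of $S\subseteq R_p\cup\{i\}$ integrates to $1/|S|$. The event in (2) is the union of these events, which gives $\rho_i\le\lambda_i\le\phi_i$.

For the algorithm, let
$$D=\{A\subseteq N\setminus\{i\}:\text{some member of }\mathcal M_i\text{ is disjoint from }A\}.$$
We claim that $A\in D$ exactly when, for some $C\in\mathcal C_i$, the set $(N\setminus(A\cup C))\cup\{i\}$ is sufficient.

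If this set is sufficient, it stops being sufficient when $i$ is removed, because it then misses $C$. Every abductive explanation inside it therefore contains $i$ and avoids $A$. Conversely, let $S\in\mathcal M_i$ avoid $A$. The set $S\setminus\{i\}$ misses some contrastive explanation $C$, which must contain $i$. The set in the claim then contains $S$.

Membership in $D$ can thus be tested in polynomial time on a tree. If $\emptyset\notin D$, output 0. Otherwise $D$ is a down-set, and substituting $1-p$ for $p$ in (2) gives $\lambda_i=\mathbb E\tau$. By Lemma A.1, $\operatorname{Var}\tau\le\lambda_i^2$. The median of $O(\log(1/\zeta))$ averages, each of $\lceil4/\varepsilon^2\rceil$ samples, is an FPRAS. ∎

### A.4 The Lower Bounds

**Proof of Theorem 3.6.** Write $N=S\cup G$, where $i\in S$ and $|G|=h=d^4$. Put
$$t=d^2,\qquad\theta=\frac{d}{e(t+d)}=\frac1{e(d+1)},\qquad r=\lfloor\theta h\rfloor-d\ge1.$$
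For a set $H\subseteq G$ of size $t$, consider two monotone games:

- $w_0(R)=1$ if $S\subseteq R$ or $|R\cap G|\ge r$;
- $w_H(R)=1$ if $S\subseteq R$, or if both $|R\cap G|\ge r$ and $R\cap H\ne\emptyset$.

In both, $S$ is the only minimal winning set containing $i$. Every nonconstant monotone Boolean function is its own sufficiency game at the all-ones point. So both games, and their duals, arise from models. By Lemma 3.1, each has $\mathrm{Sh}_i=\mathbb E[\tau^d]/d$.

For $w_0$, the exit time is the $r$-th smallest of $h$ uniform times. Therefore
$$\mathbb E[\tau^d]=\prod_{j=0}^{d-1}\frac{r+j}{h+1+j}\le\theta^d.$$
For $w_H$, it is at least the first arrival time in $H$. Stirling's inequality gives
$$\mathbb E[\tau^d]\ge\frac{d!\,t!}{(t+d)!}\ge\frac{d!}{(t+d)^d}\ge\sqrt{2\pi d}\,\theta^d>5\theta^d.$$
A factor-2 approximation thus distinguishes $w_0$ from $w_H$.

Choose $H$ uniformly at random. The games differ on $R$ only if $|R\cap G|\ge r$ and $R\cap H=\emptyset$. For a fixed $R$, this has probability at most $(1-r/h)^t\le e^{1-d/e}$, because
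$$\frac{rt}h\ge\frac{d^2}{e(d+1)}-\frac{d+1}{d^2}\ge\frac de-1.$$

Run an algorithm making at most $Q$ queries on both games, with the same random bits. Its queries to $w_0$ are independent of $H$, so the two runs differ with probability at most $Qe^{1-d/e}$. Correctness requires this probability to be at least $1/3$. Hence $Q\ge e^{d/e}/(3e)>e^{d/e}/9$. ∎

The remaining proofs use Boolean features and $\vec x=\vec0$, with $f(\vec0)=0$. They also use the usual *clause graph* of a 3-CNF with $m$ clauses. Its vertices are the literal occurrences, and two are adjacent if they share a clause or are complementary. It has $\nu$ vertices, where $m\le\nu\le3m$. Its independence number is the largest number of clauses that can be satisfied together.

**Proof of Theorem 3.7.** Take the clause graph of an instance of the gap problem, with one feature per vertex. Consider the tree that scans these features in order until it has seen two ones. It outputs 1 if it finds two and they form an edge, and 0 otherwise. This tree has $O(\nu^2)$ leaves; Huang and van Bremen (2026) use a similar realization of a graph.

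Fix an integer $\Lambda$ with $\Lambda^\kappa\ge64$, and add a set $S$ of $a=3\Lambda m$ new features. Our tree scans $S$ and outputs 1 if it sees only ones. At the first zero it runs the preceding tree. It has depth $O(m)$ and $O(m^3)$ leaves. Its contrastive explanations are $S$ and the edges of the graph.

For $i\in S$, formula (1) applied to $v^*$ gives
$$\mathrm{Sh}_i=\sum_{I\text{ independent}}c_{|I|},\qquad c_j=\frac{(a-1+j)!\,(\nu-j)!}{(a+\nu)!}.$$
For $j<\nu$, we have $c_{j+1}/c_j=(a+j)/(\nu-j)\ge\Lambda$. If the formula is satisfiable, then $\mathrm{Sh}_i\ge c_m$. In the other case of the gap problem,
$$\mathrm{Sh}_i\le2^{3m}\Lambda^{-\kappa m}c_m\le c_m/8.$$
A factor-2 approximation therefore solves the gap problem, which proves NP-hardness. Since the depth is $O(m)$, a running time of $2^{o(d)}\mathrm{poly}(s,n)$ would be $2^{o(m)}$, contradicting randomized Gap-ETH. ∎

**Lemma A.4.** *Let $\mathcal A$ and $\mathcal B$ be nonempty families of subsets of a set $V$, all of size at most 3, with $\emptyset\notin\mathcal B$. In polynomial time one can construct a tree of depth at most $2\log_2s+4$ and a feature $i$ such that*
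$$\mathcal M_i=\{T\cup\{i\}:\ T\text{ is a minimal hitting set of }\mathcal B\text{ and is disjoint from some }A\in\mathcal A\}.$$

*Proof.* Add to $V$ the feature $i$ and two sets $P,Q$ of address features, with $|P|=\lceil\log_2|\mathcal B|\rceil$ and $|Q|=\lceil\log_2|\mathcal A|\rceil$. Map the assignments of $P$ onto $\mathcal B$, and those of $Q$ onto $\mathcal A$. The root tests $i$.

- If $y_i=0$, read $P$ to select a set $B$. Output 1 exactly when all features of $B$ equal 1.
- If $y_i=1$, output 0 unless all features of $P$ equal 1. In that case, read $Q$ to select a set $A$, and output 1 exactly when all features of $A$ equal 1.

The depth is at most $|P|+|Q|+4$, and $s\ge\max(2^{|P|},2^{|Q|})$. The leaves labeled 1 have two types of disagreement set: $B\cup P'$ with $P'\subseteq P$, and $\{i\}\cup P\cup Q'\cup A$ with $Q'\subseteq Q$.

Let $i\notin T$. Then $T\cup\{i\}$ is a minimal hitting set of all these sets exactly when $T$ is a minimal hitting set of the first type and misses some set of the second type. Such a $T$ avoids $P$, and by minimality it avoids $Q$. For $T\subseteq V$, the two conditions are those in the statement. ∎

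**Proof of Theorem 3.8.** (a) Take a graph with $\nu\ge1$ vertices and independence number $\alpha$. Replace each vertex by $t=\nu+3$ pairwise nonadjacent copies, joining copies of adjacent vertices. The number $Z$ of independent sets in the new graph satisfies $2^{t\alpha}\le Z\le2^{\nu+t\alpha}$. A factor-2 approximation of $Z$ therefore determines $\alpha$.

Now attach a pendant vertex to every vertex. Each maximal independent set contains exactly one end of every pendant edge. Hence there are exactly $Z$ minimal vertex covers, all of size $\nu t$. Apply Lemma A.4 with $\mathcal A=\{\emptyset\}$ and with $\mathcal B$ the edge set. This gives $\eta_i=Z$ and $\phi_i=Z/(\nu t+1)$.

(b) Apply Lemma A.4 with $\mathcal A=\{\emptyset\}$ and with $\mathcal B$ the edge set of the clause graph, which we may assume is nonempty. Then $\rho_i=1/(1+\nu-\alpha)$, where $\alpha$ is the independence number. The values in the two cases of the gap problem differ by a factor of at least $1+\kappa m/(2m+1)\ge1+\kappa/3$.

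(c) Given a 3-CNF, let $V$ consist of both literals of every variable. Let $\mathcal B$ be the complementary pairs and $\mathcal A$ the clauses. The minimal hitting sets of $\mathcal B$ are the truth assignments, each viewed as its set of true literals. Lemma A.4 gives a tree in which $\mathcal M_i$ corresponds to the assignments that falsify the formula.

Build a second tree on the same features by letting every assignment of $Q$ select $\emptyset$. By the same argument, its family $\mathcal M_i$ corresponds to all assignments. The two families are equal if the formula is unsatisfiable. Otherwise the first is a proper subfamily of the second. Comparing the two scores of a strictly monotone aggregator therefore decides satisfiability. ∎
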